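# The Limits of Parametric Underwriting in Algorithmic Insurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** An insurer that covers a binary classifier must assess its tail risk and prescribe how many cases it flags. Bertsimas and Orfanoudaki do both with a one-parameter performance model matched to the area under the ROC curve (AUC). We ask how far any other model, with any number $n$ of parameters, could improve on this approach. ***Methodology/results:*** We keep their setting of rank thresholds, monotone calibration maps, known prevalence, and conditional value-at-risk (CVaR) over cost scenarios, at a level of at least one half. A false negative costs between $1$ and $R$ times as much as a false positive. The classifier is described by $n$ statistics that depend continuously on it and are fixed before the costs are known. We prove that the smallest attainable worst-case ratio between the optimal tail risks of two classifiers with the same description is exactly $\cosh(n^{-1}\operatorname{arccosh}\sqrt R)$, and we give statistics that attain it. The choice of threshold follows a different law. For fixed $n$ and $R\to\infty$, the smallest attainable worst-case risk penalty is asymptotic to an explicit multiple of $R^{1/(3n+1)}$. The AUC has worst-case penalty $R$, approached by nearly perfect classifiers, which is the same as having no statistic at all. ***Managerial implications:*** When cost ratios span a factor of 49, the best single statistic determines tail risk only within a factor of 7. Two statistics reduce the factor to 2, and six are necessary and sufficient for 10%.

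## 1. Introduction

Consider two mammography models that serve the same patient population and both have an AUC of 0.90. An underwriter who sees only these figures must offer them the same price and impose the same operating point. Yet when a missed cancer costs 44 times as much as a false alarm, the lowest achievable loss of one model can be almost three times that of the other. Moreover, any common share of flagged examinations can double the loss of one of them. Section 6 constructs such a pair.

This matters for *algorithmic insurance* as developed by Bertsimas and Orfanoudaki (2021). Their contract makes coverage conditional on the threshold that minimizes the CVaR of classification losses. That threshold, and the tail risk it leaves, depend on the classifier's calibration map. They replace this unknown function with a member of a one-parameter trigonometric or binormal family, selected in their case study by its AUC. In their validation, the trigonometric family raises tail risk by a median of at most 11% within its intended range, and by far more outside it.

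One could respond by changing the functional form, the statistic used to fit it, or the number of parameters. We determine the worst-case guarantee that all such changes together can achieve, provided that the fitted parameters vary continuously with the classifier.

### 1.1. Organization and Summary of Contributions

We study descriptions of a classifier by $n$ continuous statistics that must serve every cost structure with ratios in $[1,R]$. Our contributions are the following.

- We solve the risk assessment problem exactly, for every $n$ and $R$. The best attainable distortion of the optimal tail risk is the root $\Gamma>1$ of $T_n(\Gamma)=\sqrt R$, where $T_n$ is the Chebyshev polynomial of the first kind (Theorem 1).
- We determine the best attainable risk penalty of a threshold mandate to within $3/2$, once $R$ exceeds an explicit function of $n$ (Theorem 2). This gives the exponent $1/(3n+1)$ and its leading constant. For a single parameter, the penalty is asymptotic to $R^{1/4}/2$.
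- We show that for $R\ge2$, a penalty of $\varepsilon\le1/2$ takes $\Theta(\varepsilon^{-1/2}\ln R)$ statistics (Proposition 1). We also show that the AUC leaves the worst-case penalty unchanged, even when combined with finitely many similar rank statistics (Proposition 2).

Section 2 reviews earlier work and states the model. Sections 3 and 4 treat tail risk assessment and threshold mandates, and Section 5 contains the two extensions. Section 6 returns to mammography, and Section 7 concludes. The Electronic Companion contains the proofs.

## 2. Problem Setting

### 2.1. Literature Review

The evaluation of classifiers under uncertain costs is well studied. Drummond and Holte (2006) display loss as a function of the cost ratio, and Hand (2009) criticizes the AUC as a summary of that function. Hernández-Orallo et al. (2011) show that the AUC determines the average loss of certain rank-based threshold rules under uniformly distributed cost proportions. This literature evaluates given summaries, whereas we optimize over all continuous ones.

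A second stream concerns decisions based on a few features of a distribution. Scarf (1958), Perakis and Roels (2008), and Zhu et al. (2013) analyze the newsvendor with prescribed information, such as the mean and variance. Cristi et al. (2026) construct demand laws that share their moments but call for incompatible orders, and our Proposition 2 is in the same spirit. Gopalan et al. (2024) optimize the features themselves. They show that about $\varepsilon^{-2/3}$ linear statistics are necessary and sufficient to approximate all convex Lipschitz losses on an interval with additive error $\varepsilon$. We allow nonlinear statistics and measure relative error, as premiums and risk penalties do.

The closest mathematical work is on the approximation of concave functions and convex curves. Magnanti and Stratila (2012) approximate nonnegative nondecreasing concave functions on $[1,R]$ within a factor $1+\varepsilon$ using $O(\varepsilon^{-1}\ln R)$ linear pieces. They also show that the square root needs $\Omega(\varepsilon^{-1/2}\ln R)$ pieces. The order $\varepsilon^{-1/2}$ is classical for polygonal approximation (Dudley 1974, Bronshtein and Ivanov 1975), and Daskalakis et al. (2016) study the efficiency of a standard algorithm for finding such polygons. DeVore et al. (1989) introduced widths for continuous nonlinear descriptions and bounded them with the Borsuk–Ulam theorem.

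We borrow three ideas from these works. Our lower bounds use the antipodal method of DeVore et al. Two of our constructions place points on a hyperbola, which is dual to the square root example. The statistics in Theorem 1 are nearest-point distances, a device related to that of Dudley and of Bronshtein and Ivanov. To our knowledge, the exact value in Theorem 1 and the exponent and constant in Theorem 2 are new.

### 2.2. Classifiers and Costs

We adopt the loss model in the revised version of Bertsimas and Orfanoudaki (2021). The share of negative cases is a known number $\alpha\in(0,1)$. Scores are ranks, so they are uniform on $[0,1]$. A *classifier* is a nondecreasing calibration map $P:[0,1]\to[0,1]$ with $\int_0^1P=1-\alpha$, where $P(t)$ is the probability that a case of rank $t$ is positive. Flagging the ranks above $\tau$ gives false positive and false negative probabilities

$$x_P(\tau)=\int_\tau^1(1-P),\qquad y_P(\tau)=\int_0^\tau P .$$

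We call $z_P(\tau)=(x_P(\tau),y_P(\tau))$ an *operating point*. Both coordinates are convex in $\tau$. Their difference $d=\alpha-\tau$, which we call the *offset*, is the same for all classifiers. It equals the flagged share minus the prevalence.

A *cost structure* consists of $J\ge1$ equally likely scenarios with false positive costs $K_j>0$ and false negative costs $L_j$, where $1\le L_j/K_j\le R$. Throughout, $R>1$ and the CVaR level $\beta\in[1/2,1)$ are fixed. By the dual form of CVaR (Rockafellar and Uryasev 2002), the tail risk at an operating point is

$$h(x,y)=\max_{q\in\mathcal Q_\beta}\,(K_qx+L_qy).$$

Here $\mathcal Q_\beta$ is the set of probability vectors with entries at most $1/((1-\beta)J)$, and $K_q,L_q$ are the $q$-weighted costs. We identify a cost structure with its function $h$. One scenario gives a linear $h$, and two scenarios give the maximum of two linear functions.

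The optimal tail risk and the optimal loss at cost ratio $r$ are

$$v_P(h)=\min_\tau h(z_P(\tau)),\qquad V_P(r)=\min_\tau\,\{x_P(\tau)+r\,y_P(\tau)\}.$$

The weighted loss is convex in $\tau$ and linear in $q$, on compact convex sets. The minimax theorem (Sion 1958) therefore gives

$$v_P(h)=\max_{q\in\mathcal Q_\beta}K_q\,V_P(L_q/K_q).\tag{1}$$

### 2.3. Summaries and Assumptions

A *summary of size $n$* is a map $\Lambda$ from classifiers to $\mathbb R^n$ that is continuous under uniform convergence of $y_P$. It may depend on $\alpha$, $\beta$ and $R$, but not on the cost structure. Any $n$-parameter family of calibration maps with a continuous fitting procedure is an example. Some restriction of this kind is needed, because one arbitrary real number can encode an entire function.

**Definition 1 (Distortion and Penalty).** Let $\Lambda$ be a summary.

1. Its *distortion* $\Gamma(\Lambda)$ is the infimum of the $\Gamma$ such that $v_P(h)\le\Gamma\,v_{P'}(h)$ for all $h$ and all $P,P'$ with $\Lambda(P)=\Lambda(P')$.
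2. Its *penalty* $\Delta(\Lambda)$ is the infimum of the $\Delta$ for which some rule $\hat\tau=\hat\tau(\Lambda(P),h)$ satisfies $h(z_P(\hat\tau))\le(1+\Delta)\,v_P(h)$ for all $P$ and $h$.

We write $\Gamma_n(R)$ and $\Delta_n(R)$ for the infima over all summaries of size $n$.

An estimate of $v_P(h)$ that uses only the summary and the costs, and that never understates, has worst-case overstatement factor at least $\Gamma(\Lambda)$. Reporting the largest value consistent with the summary attains this factor. The penalty is the worst-case version of the risk penalty of Bertsimas and Orfanoudaki. The rule $\hat\tau$ knows the costs exactly and need not be continuous.

**Remark 1 (Regular Calibration Maps).** Bertsimas and Orfanoudaki assume that $P$ is continuous and increases strictly from 0 to 1. The lower bounds in Theorems 1 and 2 and Proposition 1 remain valid on this smaller class (Section EC.2.5).

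## 3. The Limits of Tail Risk Assessment

We first describe the optimal statistics. Let $G=\operatorname{arccosh}\sqrt R$ and $g=G/n$. For $z=(x,y)$, define

$$u_1=x+e^{-G}\sqrt R\,y,\qquad u_2=e^{-G}x+\sqrt R\,y,\qquad N_c(z)=\sqrt{e^{-c}u_1^2+e^{c}u_2^2}.$$

The $k$-th statistic is the distance from the error curve to the point of perfect classification, measured in one of these elliptical norms:

$$\Lambda_k(P)=\min_\tau N_{c_k}(z_P(\tau)),\qquad c_k=(2k-1-n)g,\qquad k=1,\dots,n.\tag{2}$$

**Theorem 1 (Exact Distortion).** *For every $n\ge1$ and $R>1$,*

$$\Gamma_n(R)=\cosh\Bigl(\frac1n\operatorname{arccosh}\sqrt R\Bigr),$$

*and the summary (2) attains this value. The value is the same if the cost ratios range over any interval $[r_0,Rr_0]$ with $r_0>0$.*

The distortion does not depend on the prevalence or the CVaR level. One parameter gives $\sqrt R$, and two give $\sqrt{(1+\sqrt R)/2}$. For fixed $n$ and large $R$, the distortion is asymptotic to $(4R)^{1/(2n)}/2$. The number of statistics needed for distortion $1+\varepsilon$ is exactly

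$$\Bigl\lceil \operatorname{arccosh}\sqrt R\,\big/\operatorname{arccosh}(1+\varepsilon)\Bigr\rceil .$$

**Remark 2 (Ordered Families).** For one parameter, order can replace continuity. The trigonometric and binormal families have nested ROC curves, so of any two members, one has the larger tail risk under all costs. Suppose that the estimate is a fixed multiple of the selected member's optimal tail risk and never understates. It must then overstate by at least $\sqrt R$ in some case, however the member is selected.

## 4. The Limits of Threshold Mandates

Two classifiers with very different tail risks may still share a good threshold, so Theorem 1 does not settle the mandate problem. Define $\kappa>0$ and $n$ reference cost ratios by

$$R=16\kappa^4\Bigl(\frac{27\kappa^3}{4}\Bigr)^{n-1},\qquad r_i=4\kappa^2\Bigl(\frac{27\kappa^3}{4}\Bigr)^{i-1},\quad i=1,\dots,n.\tag{3}$$

Our mandate asks the provider for $V_P(r_1),\dots,V_P(r_n)$. With $r=h(0,1)/h(1,0)$, it prescribes

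$$\hat\tau=\max\{0,\alpha-d\},\qquad d=\Bigl(\kappa+\frac12\Bigr)\max_{i}\frac{V_P(r_i)}{1+r_i/r}.\tag{4}$$

**Theorem 2 (Optimal Mandates).** *Let $n\ge1$, and let $R$ be large enough that $\kappa\ge3/2$ in (3). Then*

$$\kappa-\tfrac32\;\le\;\Delta_n(R)\;\le\;\kappa+\tfrac32,$$

*and the mandate (4) achieves the upper bound. In particular, for fixed $n$ and $R\to\infty$,*

$$\Delta_n(R)\sim\Bigl[\frac{R}{16}\Bigl(\frac{4}{27}\Bigr)^{n-1}\Bigr]^{1/(3n+1)}.$$

The two theorems have different exponents. At a large tolerance $\Gamma$, one more statistic widens the range of cost ratios that can be assessed by a factor of about $4\Gamma^2$. At a large tolerance $\kappa$, it widens the range that can be mandated by a factor of about $27\kappa^3/4$.

The extra power comes from deliberate over-flagging. The maximum in (4) is a lower bound on the optimal tail risk, in units of the false positive tail cost $h(1,0)$. The insurer can flag about $\kappa$ times this amount beyond the prevalence and stay within its tolerance. Those extra flags protect against the classifiers whose risk the lower bound understates.

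The mandate (4) uses the costs only through the ratio of the two marginal CVaRs. In the range of Theorem 2, knowing the joint distribution of the two costs therefore improves the worst-case penalty by at most an additive 3.

## 5. Framework Extensions

### 5.1. Small Penalties

Theorem 2 concerns short summaries. The next result covers the opposite regime.

**Proposition 1 (Long Summaries).** *For $n\ge3$ and $R>1$,*

$$\tanh^2\Bigl(\frac{\ln R}{8n}\Bigr)\le\Delta_n(R)\le\Gamma_{n-2}(4R)-1 .$$

*The lower bound also holds for $n=1,2$. Hence, for $R\ge2$ and $0<\varepsilon\le1/2$, the least $n$ with $\Delta_n(R)\le\varepsilon$ is $\Theta(\varepsilon^{-1/2}\ln R)$, with absolute constants.*

At high accuracy, mandates and risk assessments thus need the same number of statistics up to a constant factor.

### 5.2. The AUC and Other Linear Rank Statistics

A calibration map is, almost everywhere, the distribution function of a random variable $T\in[0,1]$ with mean $\alpha$. Then $x_P(\tau)=\mathbb E(T-\tau)^+$ and $y_P(\tau)=\mathbb E(\tau-T)^+$, so threshold selection is a newsvendor problem with demand $T$. Counting the misordered pairs gives

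$$\alpha(1-\alpha)(1-\mathrm{AUC})=\int_0^1 y_P\,(1-P)=\int_0^1(1-t)P(t)\,dt-\frac{(1-\alpha)^2}{2}=\frac{\operatorname{Var}T}{2}.\tag{5}$$

An insurer that knows the prevalence and the AUC therefore holds Scarf's mean and variance information. Equation (5) also shows that the AUC is an affine function of $P$.

**Proposition 2 (Linear Rank Statistics).** *Let $\Lambda(P)=\int_0^1\varphi P$, where $\varphi:[0,1]\to\mathbb R^n$ is bounded, measurable, and continuous at $\alpha$. Then $\Gamma(\Lambda)=\infty$ and $\Delta(\Lambda)=R$. The constant rule $\hat\tau=\alpha$ already guarantees penalty $R$.*

The proposition covers the AUC together with the sensitivities at any finite set of flagged shares other than the prevalence. Its extreme cases are nearly perfect classifiers. Section 6 shows that a substantial loss persists at an ordinary AUC.

## 6. Case Study

We use the mammography inputs of Bertsimas and Orfanoudaki (2021). The classifiers below are constructed examples and are not fitted to data.

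**Number of statistics.** In their screening setting, the scenario cost ratios run from about 2.8 to about 136, a span of roughly 49. For $R=49$, Theorem 1 gives the following values.

| Statistics $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 9 |
|---|---|---|---|---|---|---|---|
| Distortion $\Gamma_n(49)$ | 7 | 2 | 1.411 | 1.225 | 1.142 | 1.098 | 1.043 |

The hard instances need not be nearly perfect. For $n=2$, $R=49$ and $\alpha=0.85$, all classifiers in the lower bound construction have AUCs between 0.79 and 0.95.

**Two classifiers with AUC 0.90.** Their diagnostic setting has $\alpha=0.85$, an AUC of 0.90, and a tail cost ratio of 44. Take $h(x,y)=x+44y$, and define two classifiers.

- $P_{\mathrm I}$ equals $0$ below $0.68$ and $15/32$ above it.
- $P_{\mathrm{II}}$ equals $0$ below $0.35$, equals $51/551$ on $[0.35,0.901)$, and equals $1$ thereafter.

Both have $\mathbb ET=0.85$ and $\operatorname{Var}T=0.0255$, so both have AUC 0.90 by (5). The loss is $0.85-\tau+45\,y_P(\tau)$. Its minimum is $0.17$ at $\tau=0.68$ for $P_{\mathrm I}$, and $0.5$ at $\tau=0.35$ for $P_{\mathrm{II}}$.

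If $\tau\le0.51$, the loss of $P_{\mathrm I}$ is at least $0.34$. If $\tau\ge0.51$, the loss of $P_{\mathrm{II}}$ is at least $0.34+45(0.16)(51/551)>1$. Every AUC-based mandate therefore incurs a penalty of at least 100% on one of the two. The trigonometric threshold $0.29$ incurs 229% on $P_{\mathrm I}$. For comparison, Bertsimas and Orfanoudaki report a 74% penalty for minimizing expected loss instead of CVaR in this setting.

## 7. Discussion

### 7.1. Managerial Implications

A one-parameter model can fit typical classifiers well, but no choice of functional form gives it a strong guarantee over a wide range of costs. The first few additional statistics bring most of the available improvement, provided that they are well chosen. The statistics (2) can be computed from the ROC curve and the prevalence before any cost scenario is elicited. An insurer could therefore request them once and use them for every client with that patient population and with cost ratios in the specified range.

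### 7.2. Limitations and Future Research Directions

Our results are worst-case statements and do not contradict the favorable empirical fit that Bertsimas and Orfanoudaki report. They assume exact statistics, expected error counts, and mandates stated as flagged shares. They assess the optimal CVaR of the whole loss, without coverage limits. Discontinuous fitting procedures are covered only by Remark 2.

Theorem 2 requires $R\ge81$ when $n=1$, and larger ranges for larger $n$. Its additive constant matters at moderate $R$. We leave open the exact value of $\Delta_n(R)$, as well as the extension to more than two error types.

### 7.3. Conclusions

With $n$ continuous, cost-independent statistics, the optimal tail risk of a classifier can be determined within the factor $\cosh(n^{-1}\operatorname{arccosh}\sqrt R)$ and no better. For fixed $n$ and large $R$, the best threshold mandate has a penalty of order $R^{1/(3n+1)}$. These limits apply to every continuously fitted replacement for the trigonometric model.

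---

# Electronic Companion

Section EC.1 collects four lemmas, and Section EC.2 proves the results of the main text. Inequalities between points are coordinatewise. Every $h$ is nondecreasing, convex, and positively homogeneous, so $h(z_P(\tau))$ is convex in $\tau$.

## EC.1. Supplementary Structural Results

**Lemma EC.1 (Implementing a Target Point).** *Suppose that $(x,y)\ge z_P(\tau_0)$ for some $\tau_0$. Let $\tau$ be the projection of $\tau'=\alpha-x+y$ onto $[0,1]$. Then $z_P(\tau)\le(x,y)$.*

*Proof.* The case $\tau=\tau_0$ is immediate. If $\tau<\tau_0$, then $\tau\ge\tau'$ and $y_P(\tau)\le y$, so $x_P(\tau)=y_P(\tau)+\alpha-\tau\le x$. If $\tau>\tau_0$, then $\tau\le\tau'$ and $x_P(\tau)\le x$, so $y_P(\tau)=x_P(\tau)-\alpha+\tau\le y$. ∎

**Lemma EC.2 (Generating a Classifier).** *For a finite list $Z$ of points in $\mathbb R_+^2$, let*

$$C_Z=\operatorname{conv}\bigl(Z\cup\{(\alpha,0),(0,1-\alpha)\}\bigr)+\mathbb R_+^2 .$$

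*There is a classifier $P$, depending continuously on $Z$, whose operating points lie in $C_Z$ and which satisfies $v_P(h)\le h(z)$ for all $z\in C_Z$ and all $h$.*

We say that $Z$ *generates* $P$, and we call $(\alpha,0)$ and $(0,1-\alpha)$ the *corners*.

*Proof.* For $\tau\in[0,1]$, let $y(\tau)=\min\{y:(y+\alpha-\tau,y)\in C_Z\}$. This function is convex, with $y(0)=0$ and $y(1)=1-\alpha$. Since $C_Z$ is closed upward, $y(\tau)$ is nondecreasing and $y(\tau)+\alpha-\tau$ is nonincreasing. Thus $y=y_P$ for a classifier $P$, and its operating points lie in $C_Z$.

Take $z=(x,y)\in C_Z$ and put $\tau'=\alpha-x+y$. If $\tau'\in[0,1]$, then $z\ge z_P(\tau')$. If $\tau'<0$, then $z\ge(\alpha,0)=z_P(0)$, and if $\tau'>1$, then $z\ge z_P(1)$. Hence $v_P(h)\le h(z)$.

Finally, suppose that $Z'$ differs from $Z$ by at most $\varepsilon$ in each coordinate. Then $C_Z+(\varepsilon,\varepsilon)\subseteq C_{Z'}$, and the same holds with $Z$ and $Z'$ exchanged. So $y(\tau)$ changes by at most $\varepsilon$. ∎

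**Lemma EC.3 (Antipodal Pairs).** *Let the classifier $P_\theta$ depend continuously on $\theta=(\theta_0,\dots,\theta_n)\in[-1,1]^{n+1}$. For every summary $\Lambda$ of size $n$, there are $\theta$ and $i$ with $\theta_i=-1$ and $\Lambda(P_\theta)=\Lambda(P_{-\theta})$.*

*Proof.* The Borsuk–Ulam theorem states that a continuous map from the $n$-sphere to $\mathbb R^n$ takes equal values at some pair of antipodes (Borsuk 1933). Apply it to the boundary of the cube through radial projection. Some coordinate of the resulting $\theta$ is $\pm1$, and we replace $\theta$ by $-\theta$ if necessary. ∎

**Lemma EC.4 (Changing the Cost Ratio).** *Suppose that $\delta_x+\bar r\delta_y\ge0$ with $\bar r>0$. If $\delta_x\ge\delta_y$, then $\delta_x+r\delta_y\ge0$ for all $r\in[0,\bar r]$. If $\delta_x\le\delta_y$, the same holds for all $r\ge\bar r$.*

*Proof.* In the first case $\delta_x\ge0$, so the inequality holds at both ends of $[0,\bar r]$. In the second case $\delta_y\ge0$, so the left side is nondecreasing in $r$. ∎

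## EC.2. Proofs

### EC.2.1. Proof of Theorem 1

For $b\in[-G,G]$, let $\ell_b(z)=e^{-b/2}u_1+e^{b/2}u_2$. This is a positive multiple of $x+r(b)y$, where

$$r(b)=\sqrt R\;\frac{\cosh((G+b)/2)}{\cosh((G-b)/2)} .$$

Since $\cosh G=\sqrt R$, the function $r(b)$ increases from $1$ to $R$. Every $z\in\mathbb R_+^2$ has $(u_1,u_2)=\rho\,(e^{a/2},e^{-a/2})$ for some $\rho\ge0$ and $a\in[-G,G]$. In these coordinates,

$$\ell_b(z)=2\rho\cosh\frac{a-b}{2},\qquad N_c(z)^2=2\rho^2\cosh(a-c).\tag{EC.1}$$

*Upper bound.* The summary (2) is continuous because each $N_{c_k}$ is Lipschitz. The Cauchy–Schwarz inequality gives, for every point $z$,

$$\ell_b(z)\le\sqrt{2\cosh(b-c)}\;N_c(z).\tag{EC.2}$$

For a reverse inequality, observe that

$$\cosh(a-c)\cosh(b-c)=\cosh^2\frac{a-b}{2}+\sinh^2\Bigl(\frac{a+b}{2}-c\Bigr)\le\cosh^2\frac{a-b}{2}\,\cosh^2\Bigl(\frac{a+b}{2}-c\Bigr).$$

Every number in $[-G,G]$, and in particular $(a+b)/2$, lies within $g$ of some $c_k$. By (EC.1), for each $z\in\mathbb R^2_+$ and each $b$ there is therefore a $k$ with

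$$\sqrt{2\cosh(b-c_k)}\;N_{c_k}(z)\le\cosh(g)\,\ell_b(z).\tag{EC.3}$$

Let $\Lambda(P)=\Lambda(P')$ and fix $b$. Let $z'$ minimize $\ell_b$ over the operating points of $P'$, and choose $k$ for $z'$ as in (EC.3). Let $z$ minimize $N_{c_k}$ over the operating points of $P$. Then

$$N_{c_k}(z)=\Lambda_k(P)=\Lambda_k(P')\le N_{c_k}(z').$$

Applying (EC.2) to $z$ and (EC.3) to $z'$ gives $\ell_b(z)\le\cosh(g)\,\ell_b(z')$. Hence $V_P\le\cosh(g)\,V_{P'}$ on $[1,R]$. By (1), $v_P(h)\le\cosh(g)\,v_{P'}(h)$ for every $h$.

*Lower bound.* For $j=0,\dots,n$, let

$$z_j=s\Bigl(\sinh(jg),\ \frac{\sinh(G-jg)}{\sqrt R}\Bigr),\qquad s=\frac{\min\{\alpha,(1-\alpha)\sqrt R\}}{\cosh g\,\sinh G}.$$

At $z_j$ we have $(u_1,u_2)=\tfrac s2(1-e^{-2G})(e^{jg},e^{G-jg})$. These points share one value $\rho>0$, and their other coordinate is $a_j=2jg-G$. By (EC.1),

$$\ell_{a_i}(z_j)=2\rho\cosh((i-j)g).\tag{EC.4}$$

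The choice of $s$ ensures that $(\alpha,0)\ge\cosh(g)\,z_n$ and $(0,1-\alpha)\ge\cosh(g)\,z_0$.

Let $P_\theta$ be generated by the points $(\cosh g)^{(1+\theta_j)/2}z_j$. Given a summary of size $n$, take $\theta$ and $i$ from Lemma EC.3, and use the one-scenario cost structure $h=\ell_{a_i}$. Since $z_i$ is a generator of $P_\theta$, we have $v_{P_\theta}(h)\le2\rho$.

For $P_{-\theta}$, the $i$-th generator is $\cosh(g)\,z_i$. By (EC.4), all of its generators and both corners satisfy $h\ge2\rho\cosh g$. Hence $v_{P_{-\theta}}(h)\ge2\rho\cosh g$, and the distortion is at least $\cosh g$.

For the interval $[r_0,Rr_0]$, repeat both arguments in the coordinates $(x,r_0y)$, with $r_0(1-\alpha)$ in place of $1-\alpha$ in the definition of $s$. ∎

*Proof of Remark 2.* Take $n=1$, $P=P_{(-1,1)}$ and $P'=P_{(1,-1)}$ in the construction above. Then $V_{P'}(1)\ge\sqrt R\,V_P(1)$ and $V_P(R)\ge\sqrt R\,V_{P'}(R)$. One of the two classifiers receives the larger estimate under all costs. If it is $P$, its estimate at ratio $1$ is at least $V_{P'}(1)$. If it is $P'$, its estimate at ratio $R$ is at least $V_P(R)$. ∎

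### EC.2.2. Proof of Theorem 2

We use $r_1=4\kappa^2$, $r_{i+1}/r_i=27\kappa^3/4$ and $R=4\kappa^2r_n$.

**Upper bound.** Each $V_i=V_P(r_i)$ is continuous in $P$. Scale $h$ so that $h(1,0)=1$. Then $r=h(0,1)\in[1,R]$ and

$$\max\{x,ry\}\le h(x,y)\le x+ry.$$

Write $c=\kappa+\frac12\ge2$ and $v=v_P(h)$. Let $(x^*,y^*)$ be an optimal operating point, with offset $d^*$. Then $d^*\le x^*\le v$ and $y^*\le v/r$. It follows that $V_i\le v(1+r_i/r)$, so the number $d$ in (4) satisfies $0\le d\le cv$.

*Case 1: $d\ge d^*$.* Here $(y^*+d,y^*)\ge(x^*,y^*)$. By Lemma EC.1, the tail risk at $\hat\tau$ is at most $y^*+d+ry^*\le(c+2)v$. The penalty is at most $c+1=\kappa+\frac32$.

In the remaining cases $d<d^*$. Then $v>0$, $\hat\tau=\alpha-d$, and $t=d/v\in[0,1)$. Let $\Delta$ be the penalty at $\hat\tau$. The definition of $d$ gives

$$V_i\le\frac{tv}{c}\Bigl(1+\frac{r_i}{r}\Bigr)\quad\text{for all } i.\tag{EC.5}$$

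If $r\le r_j$, then $v\le V_P(r)\le V_j$. In that event (EC.5) gives $c-t\le tr_j/r$, and therefore

$$r\le\frac{t\,r_j}{c-1}.\tag{EC.6}$$

*Case 2: $d<d^*$ and $r\le r_1$.* Apply Lemma EC.1 to $(x^*,x^*-d)\ge(x^*,y^*)$. The tail risk at $\hat\tau$ is at most $v+r(v-d)$. By (EC.6),

$$\Delta\le r(1-t)\le\frac{r_1\,t(1-t)}{c-1}\le\frac{\kappa^2}{\kappa-\frac12}\le\kappa+\frac34 .$$

*Case 3: $d<d^*$ and $r>r_1$.* Let $i$ be the largest index with $r_i<r$. Let $(\tilde x,\tilde y)$ be an operating point with $\tilde x+r_i\tilde y=V_i$, and let $\tilde d$ be its offset. By (EC.5) and $c\ge2$,

$$\tilde d\le\tilde x\le V_i\le d<d^*\le v.$$

Thus $d=\lambda\tilde d+(1-\lambda)d^*$ for a weight $\lambda\in(0,1]$ that satisfies

$$\lambda=\frac{d^*-d}{d^*-\tilde d}\le\frac{d^*-d}{d^*-\tilde x}\le\frac{v-d}{v-\tilde x}.$$

Convexity in the threshold now gives

$$\Delta\,v\le\lambda(\tilde x+r\tilde y-v)\le\lambda r\tilde y\le\frac r{r_i}\,(v-d)\,\frac{V_i-\tilde x}{v-\tilde x}\le\frac r{r_i}\,(v-d)\,\frac{V_i}{v}.$$

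Combining this with (EC.5), we obtain

$$\Delta\le\frac{t(1-t)}{c}\Bigl(1+\frac r{r_i}\Bigr).$$

If $i=n$, then $r/r_i\le4\kappa^2$, so $\Delta\le(1+4\kappa^2)/(4c)\le\kappa$. If $i<n$, use (EC.6) with $j=i+1$, together with $t^2(1-t)\le4/27$:

$$\Delta\le\frac1{4c}+\frac{\kappa^3}{c(c-1)}=\frac{1}{4c}+\kappa+\frac{\kappa}{4\kappa^2-1}\le\kappa+\frac12 .$$

**Lower bound.** For a small $s>0$, define

$$x_0=0,\qquad x_j=s\,(3\kappa/2)^{j-1}\ \ (1\le j\le n),\qquad x_{n+1}=2\kappa x_n,$$

$$y_{-1}=1-\alpha,\qquad y_{j-1}=x_j/r_j\ \ (1\le j\le n),\qquad y_n=0 .$$

For $s$ small enough, the $x_j$ increase, the $y_j$ decrease, and $x_{n+1}\le\alpha$. Let $P_\theta$ be generated by $(x_{n+1},0)$ and the points

$$\Bigl(x_j,\ \frac{1-\theta_j}{2}\,y_j+\frac{1+\theta_j}{2}\,y_{j-1}\Bigr),\qquad j=0,\dots,n.$$

Given a summary, take $\theta$ and $i$ from Lemma EC.3, and write $P=P_\theta$ and $P'=P_{-\theta}$. The point $(x_i,y_i)$ is a generator of $P$. The generator of $P'$ with first coordinate $x_{i+1}$ has second coordinate at most $y_i$. Hence, for every $h$,

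$$v_P(h)\le h(x_i,y_i),\qquad v_{P'}(h)\le h(x_{i+1},y_i).\tag{EC.7}$$

Every generator of $P'$, and each corner, has $y\ge y_{i-1}$ or $x\ge x_{i+1}$. All operating points of $P'$ therefore satisfy $x/x_{i+1}+y/y_{i-1}\ge1$.

For any given $h$, a rule assigns the same offset $d$ to $P$ and $P'$. Since $x=y+d$, at that offset we have

$$x_P\ge d,\qquad y_{P'}\ge\frac{(1-d/x_{i+1})\,y_{i-1}}{1+y_{i-1}/x_{i+1}}.\tag{EC.8}$$

Let $\eta=1/(6\kappa^3)$. For $i\ge1$ we have $y_{i-1}/x_{i+1}\le2/(3\kappa r_1)=\eta$. We choose $h$ according to $i$, and we use (EC.7) and (EC.8) to bound the ratio of the mandated tail risk to the optimal one.

*Case $i=n$.* Take $h=x+Ry$. If $d\ge\kappa x_n$, the ratio for $P$ is at least $\kappa$. Otherwise $d<x_{n+1}/2$, and the ratio for $P'$ is at least

$$\frac{R\,y_{n-1}}{2(1+\eta)\,x_{n+1}}=\frac{\kappa}{1+\eta}.$$

*Case $1\le i<n$.* Let $r=x_i/y_i=2r_{i+1}/(3\kappa)=9\kappa^2r_i/2$. The two scenarios $(K,L)=(1,1)$ and $(r/R,\,r)$ give

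$$h(x,y)=\max\{x+y,\ (r/R)\,x+ry\}\ge\max\{x,ry\}.$$

Both $1/r$ and $r/R$ are at most $\eta$. Hence $h(x,y_i)\le(1+\eta)x$ for all $x\ge x_i$. If $d\ge\kappa x_i$, the ratio for $P$ is at least $\kappa/(1+\eta)$. Otherwise $d<\frac23x_{i+1}$. Since $ry_{i-1}=3\kappa x_{i+1}$, the ratio for $P'$ is then at least

$$\frac{r\,y_{i-1}}{3(1+\eta)^2\,x_{i+1}}=\frac{\kappa}{(1+\eta)^2}.$$

*Case $i=0$.* Take $h=x+2\kappa y$, so that $h(x_0,y_0)=s/(2\kappa)$ and $h(x_1,y_0)=s+s/(2\kappa)$. If $d\ge s/2$, the ratio for $P$ is at least $\kappa$. Otherwise $y_{P'}\ge\frac s2\,(1+s/(1-\alpha))^{-1}$, and the ratio for $P'$ is at least

$$\frac{2\kappa^2}{2\kappa+1}\Bigl(1+\frac{s}{1-\alpha}\Bigr)^{-1}.$$

This exceeds $\kappa-\frac12$ when $s$ is small.

Finally, $\kappa/(1+\eta)^2\ge\kappa-1/(3\kappa^2)>\kappa-\frac12$. In every case, one of the two classifiers has a ratio above $\kappa-\frac12$. Hence $\Delta_n(R)\ge\kappa-\frac32$. ∎

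### EC.2.3. Proof of Proposition 1

*Lower bound.* Let $w=\ln R/(8n)$. For a small $s>0$, define

$$\zeta(\sigma)=s\,(e^\sigma,e^{-\sigma}),\qquad f_c(x,y)=\frac{e^{-c}x+e^cy}{2s},$$

so that $f_c(\zeta(\sigma))=\cosh(\sigma-c)$. Let $P_\theta$ be generated by the points $\zeta(4jw-\theta_jw)$ for $j=0,\dots,n$. Take $\theta$ and $i$ from Lemma EC.3, and put $c=4iw$ and $h=f_c$. The cost ratio of $h$ is $e^{2c}\in[1,R]$, and both $P_\theta$ and $P_{-\theta}$ have optimal tail risk at most $\cosh w$.

No generator of $P_\theta$ has its parameter in $(c-3w,c+w)$. For small $s$, the corners have arbitrarily large values of $f_{c\pm w}$. The operating points of $P_\theta$ therefore satisfy $f_{c-w}\ge\cosh2w$. In the same way, those of $P_{-\theta}$ satisfy $f_{c+w}\ge\cosh2w$. The point $m=\zeta(c)\cosh(2w)/\cosh w$ meets both constraints with equality.

If the mandated offset is at most the offset of $m$, let $z$ be the mandated operating point of $P_\theta$. Otherwise, let $z$ be that of $P_{-\theta}$. In both cases, Lemma EC.4 applied to $z-m$ gives $h(z)\ge h(m)$. The ratio is thus at least $\cosh(2w)/\cosh^2w=1+\tanh^2w$.

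*Upper bound.* For $0<r<r'$, define the continuous statistic

$$D(r,r')=\frac{(1+r')V_P(r)-(1+r)V_P(r')}{r'-r}.$$

The loss at ratio $r$ equals $d+(1+r)y$. If $d$ is an optimal offset for $r$, evaluating the loss at $r'$ at the same point gives $d\le D(r,r')$. Likewise, $D(r,r')\le d'$ for every optimal offset $d'$ for $r'$.

A threshold $\tau$ is optimal for $r$ exactly when $P(\tau-)\le1/(1+r)\le P(\tau+)$, with the conventions $P(0-)=0$ and $P(1+)=1$. By monotonicity of $P$, every offset in $[d,d']$ is therefore optimal for some ratio in $[r,r']$.

Let $d_-=D(1/2,1)$ and $d_+=D(R,2R)$. It follows that $d_-\le d_+$, and that each offset in $[d_-,d_+]$ is optimal for some $\bar r\in[1/2,2R]$. We may take $\bar r\le1$ at $d_-$ and $\bar r\ge R$ at $d_+$.

The summary consists of $d_-$, $d_+$, and the $n-2$ statistics of Theorem 1 for the interval $[1/2,2R]$. Write $\Gamma=\Gamma_{n-2}(4R)$. Given the report and $h$, choose a classifier $P^\circ$ that minimizes $v_{P^\circ}(h)$ among those with this report. A minimizer exists because the functions $y_P$ form a compact set. Let $\hat z=(\hat x,\hat y)$ be $\Gamma$ times an optimal operating point of $P^\circ$. Mandate the projection $\bar d$ of $\hat d=\hat x-\hat y$ onto $[d_-,d_+]$.

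Let $P$ have the same report, and let $\bar z=(\bar x,\bar y)$ be its operating point at offset $\bar d$. With $\bar r$ as above, Theorem 1 gives

$$\bar x+\bar r\bar y=V_P(\bar r)\le\Gamma\,V_{P^\circ}(\bar r)\le\hat x+\bar r\hat y .$$

If $\hat d>\bar d$, we take $\bar r\ge R$, and if $\hat d<\bar d$, we take $\bar r\le1$. Lemma EC.4, applied to $\hat z-\bar z$, extends the inequality to every ratio in $[1,R]$. When $\hat d=\bar d$, both parts of that lemma apply and give the same conclusion. Hence $h(\bar z)\le h(\hat z)=\Gamma v_{P^\circ}(h)\le\Gamma v_P(h)$.

The two bounds show that the least $n$ with $\Delta_n(R)\le\varepsilon$ satisfies

$$\frac{\ln R}{8\operatorname{artanh}\sqrt\varepsilon}\le n\le2+\Bigl\lceil\frac{\operatorname{arccosh}(2\sqrt R)}{\operatorname{arccosh}(1+\varepsilon)}\Bigr\rceil .$$

This proves the last claim. ∎

### EC.2.4. Proof of Proposition 2

Let $(x^*,y^*)$ be optimal for $h$. By Lemma EC.1, both error probabilities at $\tau=\alpha$ are at most $\max\{x^*,y^*\}$. In each scenario,

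$$(K_j+L_j)\max\{x^*,y^*\}\le(1+R)(K_jx^*+L_jy^*).$$

The constant rule therefore has penalty at most $R$.

For the lower bounds, fix $\varepsilon\in(0,1/2)$ and let $P_0=\mathbf 1_{[\alpha,1]}$ be the perfect classifier. For small $s>0$, let $P_s$ equal $1-\varepsilon$ on $[\alpha-s,\ \alpha+s(1-\varepsilon)/\varepsilon)$, with value $0$ before this interval and $1$ after it. The difference $P_s-P_0$ has integral zero and $L^1$ norm at most $2s$, and its support shrinks to $\alpha$. As $s\to0$, we thus have

$$e_s:=\Lambda(P_s)-\Lambda(P_0)=\int_0^1(\varphi-\varphi(\alpha))(P_s-P_0)=o(s).$$

Put $\eta=\sqrt{s|e_s|}+s^2$, so that $e_s=o(\eta)$ and $\eta=o(s)$.

The image of $\Lambda$ is convex. Choose a classifier $Q$ with $\Lambda(Q)$ in its relative interior. The vector $e_s$ is parallel to the affine hull of the image. For small $s$, there is consequently a classifier $Q_s$ with $\Lambda(Q_s)=\Lambda(Q)+(1-\eta)e_s/\eta$. The classifiers

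$$A=(1-\eta)P_0+\eta Q_s,\qquad B=(1-\eta)P_s+\eta Q$$

have the same summary. Their error probabilities are within $\eta$ of those of $P_0$ and $P_s$, respectively.

Take $h=x+Ry$. At offset $d$, the loss of $P_s$ is at least

$$d+(1+R)(1-\varepsilon)(s-d)^+,$$

with equality at $d=s$. This bound decreases for $d\le s$ and increases thereafter. Hence $v_B(h)=s+o(s)$, while $v_A(h)=o(s)$. This proves $\Gamma(\Lambda)=\infty$.

The loss of $A$ at offset $d$ is at least $d$, so a rule with finite penalty must choose $d\le o(s)$. The loss of $B$ is then at least $(1+R)(1-\varepsilon)s-o(s)$. Letting $s\to0$ and then $\varepsilon\to0$ gives $\Delta(\Lambda)\ge R$. ∎

### EC.2.5. Proof of Remark 1

Fix a classifier $P^\circ$ that is continuous and increases strictly from 0 to 1, for example $P^\circ(t)=t^{\alpha/(1-\alpha)}$. Let $T$ and $T^\circ$ be independent, with distribution functions $P$ and $P^\circ$ as in Section 5.2. Let $F$ be the distribution function of $(1-\varepsilon)T+\varepsilon T^\circ$, and set $P^\varepsilon=(1-\varepsilon)F+\varepsilon P^\circ$.

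The classifier $P^\varepsilon$ is continuous and increases strictly from 0 to 1. Its error probabilities are within $2\varepsilon$ of those of $P$. It also depends continuously on $P$, because

$$y_F(\tau)=(1-\varepsilon)\,\mathbb E\,y_P\Bigl(\frac{\tau-\varepsilon T^\circ}{1-\varepsilon}\Bigr),$$

where $y_P(t)=\mathbb E(t-T)^+$ for all real $t$.

In each of the three lower bounds, apply Lemma EC.3 to $P_\theta^\varepsilon$ in place of $P_\theta$. Each argument uses finitely many cost structures. It bounds one tail risk from below and another from above by positive constants drawn from a finite list. Smoothing changes these bounds by $O(\varepsilon)$, so letting $\varepsilon\to0$ gives the same conclusions. ∎
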